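# Tight I/O Lower Bounds for Convolutions with Arbitrary Kernel Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Data movement is a major cost of the convolution layers in convolutional neural networks (CNNs). Zhang, Xiao and Tan showed that a direct convolution with $N$ multiplications needs $\Omega(N/\sqrt{RS})$ transfers, where $S$ is the size of the fast memory and $R$ is the number of sliding windows that reuse an input. Their argument sees the geometry of the kernel only through $R$. We determine how far this bound can be raised when the $R$ kernel positions may form any shape.

The worst case is $\Theta\big(N/\sqrt{S\min\{R,\log S\}}\big)$, with recomputation and every summation order allowed. For generic shapes with $R/\log S\to\infty$ we also find the leading constant: the I/O complexity is
$$\Big(\frac{16}{3}+o(1)\Big)\frac{N}{\sqrt{S\log_2 S}}.$$
The lower bound follows from an entropy inequality with a sharp constant. The matching dataflow replaces rectangular tiles by pieces of $4\times4\times\cdots\times4$ grids. Finally, we show that randomly pruning a large kernel saves only a constant factor in I/O until its density falls to about $S^{-1/2}$.

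**Keywords:** I/O lower bounds, red-blue pebble game, dataflow design, sparse kernels, isoperimetric inequalities.

## 1 Introduction

Convolution layers account for much of the work in a CNN, and their operands rarely fit in on-chip memory. A convolution has one advantage over a matrix multiplication with the same number of products: overlapping windows read the same inputs. I/O lower bounds measure how much this advantage is worth.

For rectangular kernels the answer is known. Zhang, Xiao and Tan [1] prove the bound $\Omega(N/\sqrt{RS})$ in the red-blue pebble game [2], and they give a dataflow with about $2N/\sqrt{RS}$ transfers. Bounds of the same order appear in [3, 4]. Chen et al. [5] later raised the constant in the lower bound to $2$.

A kernel need not be a full rectangle, since its shape can be pruned [8] or learned [9]. At unit stride, a kernel with $R$ positions reuses each interior input $R$ times wherever those positions lie, and the proof in [1] needs no other geometric fact. This raises two questions. How much of that reuse can a schedule always realize? How much stronger can the lower bound be for an unfavorable shape?

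We answer both by replacing $R$ with an *effective reuse*, which depends on the additive structure of the shape. Our contributions are as follows.

- We prove that the worst-case I/O complexity over all shapes is $\Theta\big(N/\sqrt{S\min\{R,\log S\}}\big)$. For $R\ge\log S$, the bound of [1] can therefore be raised by a factor of order $\sqrt{R/\log S}$, and by no more.
- We determine the leading constant $16/3$ for generic shapes with $R/\log S\to\infty$. When $R$ is superpolynomial in $S$, no shape has a larger constant.
- We show that $2N/\sqrt{RS}$ is asymptotically exact for every shape if and only if $R=o(\log S)$.
- For kernels pruned at random to density $p$, we prove the bound $\Theta\big(N/\min\{\sqrt{RS},\,pS+\sqrt{S\log S}\}\big)$. A gap of $O(\sqrt{\log S})$ remains near $p=S^{-1/2}$.

The precise statements are Theorems 6.1 and 6.2.

## 2 Background

Throughout, $\log$ has base 2, entropy $H$ is measured in bits, and $[n]=\{1,\dots,n\}$. We assume that $S$ exceeds an absolute constant. The notation $o(\cdot)$ refers to $S\to\infty$, and the kernel may depend on $S$.

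### 2.1 Red-blue Pebble Game

The game [2] is played on a directed acyclic graph whose sources start with blue pebbles. A *load* puts a red pebble on a blue vertex, and a *store* puts a blue pebble on a red vertex. A *compute* move puts a red pebble on a non-source vertex whose predecessors are all red. Pebbles may be removed at any time, and a vertex may be computed many times.

At most $S$ red pebbles may be present at once, and every output must end with a blue pebble. The I/O cost is the number of loads and stores.

### 2.2 Direct Convolution

A *shape* is a finite nonempty set $A\subset\mathbb Z^2$. We call its elements *taps* and put $R=|A|$. All channels share the shape. With $P=[n]^2$, the layer computes
$$\mathrm{Out}[k,y]=\sum_{c=1}^{C_{in}}\sum_{a\in A}\mathrm{Ker}[k,c,a]\cdot\mathrm{In}[c,y+a],\qquad k\in[C_{out}],\ y\in P. \tag{1}$$
As in [1], the graph has a source for each input and weight, and a vertex for each of the $N=n^2RC_{in}C_{out}$ products. Each output has its own binary summation tree.

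Let $Q$ be the least I/O cost over all choices of the trees and all plays. The cost per multiplication is
$$q(A,S)=\limsup_{n,\,C_{in},\,C_{out}\to\infty}\frac QN .$$
Our lower bounds on $Q$ hold for every layer size. The limit serves to remove boundary terms from the upper bounds.

### 2.3 Generic and Pruned Kernels

A *relation* of $A$ is a nonzero vector $v\in\mathbb Z^A$ with $\sum_a v_a=0$ and $\sum_a v_a\,a=0$. Its *length* is $\|v\|_1$. A shape is *$h$-independent* if it has no relation of length at most $h$. It is *generic* if it is $4S$-independent.

The shape $\{((4S+1)^i,0):i\in[R]\}$ is generic. For fixed $R$ and $S$, so is a random $R$-element subset of $[r]^2$, with probability tending to 1 as $r\to\infty$.

A *$p$-pruned kernel* keeps each position of $[r]^2$ independently with probability $p$. This model also covers small windows, where short relations are plentiful.

## 3 Motivation

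### 3.1 Challenges for I/O Lower Bounds

Given a set $X$ of input pixels and a set $Y$ of output pixels, the available products correspond to solutions of $y+a=x$. To improve on [1], we must show that no small pair $X,Y$ has many solutions for many taps at once. A schedule may choose different sets, of very different sizes, in every channel. An inequality for the case $X=Y$ is therefore not enough.

### 3.2 Challenges for Optimal Implementations

If the taps are far apart, the windows of a small rectangular output block are disjoint, and rectangular tiling gets no sliding-window reuse. Finding one better tile is only part of the task. The tiles must also partition the products, and translates of an irregular tile usually overlap.

### 3.3 Basic Idea

Translations commute, so any $d$ taps generate a grid $\{\sum_i j_ia_i:0\le j_i<m\}$. When its points are distinct, this grid overlaps its shift by any one of those taps in a fraction $1-1/m$ of its points. That gives effective reuse $d(1-1/m)^2$.

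A balanced dataflow holds about $\sqrt S$ pixels per channel, so $m^d\approx\sqrt S$. Over the integers, $(1-1/m)^2/\log m$ is largest at $m=4$, where it equals $9/32$. This suggests replacing $R$ by $\frac9{64}\log S$ in $2N/\sqrt{RS}$, which gives the constant $16/3$. Section 4 proves that no schedule for a generic shape does better, and Section 5 constructs a schedule that attains this value.

## 4 Lower Bound Theory

### 4.1 From Pebbling to Effective Reuse

Let $V$ be a set of products. We associate three kinds of sets with it:

- $X_c$ is the set of pixels that $V$ reads in input channel $c$.
- $Y_k$ is the set of pixels to which $V$ contributes in output channel $k$.
- $T_{kc}$ is the set of taps $a$ for which $V$ reads $\mathrm{Ker}[k,c,a]$.

The *footprint* of $V$ is $\sum_c|X_c|+\sum_k|Y_k|+\sum_{k,c}|T_{kc}|$. Put $s=S+1$, and let $\Phi$ be the largest size of a set with footprint at most $3s$. Our first lemma adapts the phase argument of [6, 7].

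**Lemma 4.1.** $Q\ge 2S\,(N/\Phi-1)$.

*Proof.* Fix a complete play, and trace the final blue pebble of each output backwards. A loaded or stored pebble is traced to the pebble it copied. A computed sum is traced to the red pebbles on its operands. Since the sums form a tree, this selects exactly one compute move for each product.

List the selected moves in time order. Cut the list into groups $V_1,\dots,V_m$, closing a group as soon as its footprint reaches $3S$. Each footprint is at most $3S+2$, so $m\ge N/\Phi$.

Let $t_0$ be the start of the play, and let $t_j$ be the moment just after the last move of $V_j$. Let $Q_j$ count the transfers between $t_{j-1}$ and $t_j$. At time $t_j$, let $\alpha_j$ count the red pebbles on sources and $\beta_j$ the other red pebbles. Then $\alpha_0=0$ and $\alpha_j+\beta_j\le S$.

Every source read by $V_j$ is red at $t_{j-1}$ or is loaded during the interval. For every output touched by $V_j$, a traced chain of pebbles leads from a product computed in the interval to a blue pebble. Either the chain contains a store in the interval, or it has a red pebble at $t_j$. Different outputs have disjoint trees. Hence
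$$3S\le\alpha_{j-1}+\beta_j+Q_j\qquad(j<m).$$
Summing over $j<m$ gives $3S(m-1)\le S(m-1)+Q$. ∎

For finite nonempty sets $X,Y$, define the *overlap* and the *effective reuse* by
$$\theta_{X,Y}(a)=\frac{|X\cap(Y+a)|}{\sqrt{|X||Y|}}\le1,\qquad \rho(X,Y)=\sum_{a\in A}\theta_{X,Y}(a)^2 .$$
Let $V$ have footprint at most $3s$. Summing over the channel pairs that it uses gives
$$|V|\le\sum_{k,c}\sqrt{|X_c||Y_k|}\sum_{a\in T_{kc}}\theta_{X_c,Y_k}(a). \tag{2}$$
By Cauchy–Schwarz, the inner sum is at most $\sqrt{|T_{kc}|\,\rho(X_c,Y_k)}$. Cauchy–Schwarz and the AM–GM inequality also give
$$\sum_{k,c}\sqrt{|X_c||Y_k||T_{kc}|}\le\Big(\sum_c|X_c|\cdot\sum_k|Y_k|\cdot\sum_{k,c}|T_{kc}|\Big)^{1/2}\le s^{3/2}. \tag{3}$$
The trivial estimate $\rho\le R$ yields $\Phi\le\sqrt R\,s^{3/2}$. This recovers the bound of [1], with the constant of [5], for every shape:
$$q(A,S)\ge\frac{2-o(1)}{\sqrt{RS}}. \tag{4}$$
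The rest of this section improves on the estimate $\rho\le R$.

### 4.2 I/O Lower Bounds for Generic Kernels

Define the increasing concave function
$$f(t)=\min\Big\{\frac{9t}{32},\ 1-2^{-t}\Big\},\qquad t\ge0 .$$

**Lemma 4.2.** *For every finitely supported probability distribution $\mu$ on $\mathbb Z$ and every $\lambda>0$,*
$$\Big(\sum_j\min\{\lambda\mu_j,\ \mu_{j+1}/\lambda\}\Big)^2\le f(H(\mu)).$$

*Proof.* Call the sum $\vartheta(\mu)$. We proceed in three steps.

*Reduction to geometric distributions.* Write $\mu_j=\lambda^{2j}v_j$. The $j$-th summand is then $\lambda^{2j+1}\min\{v_j,v_{j+1}\}$. Express $v$ as a positive combination of the indicators of its superlevel sets, and split each of these sets into maximal intervals. The sum is additive over this decomposition.

Thus $\mu$ is a mixture of distributions proportional to $\lambda^{2j}$ on intervals, and $\vartheta(\mu)$ is the same mixture of their values. The square is convex, $H$ is concave, and $f$ is increasing and concave. It therefore suffices to treat one such distribution.

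Let its interval have $m$ points. If $m=1$, then $\vartheta=0$. Otherwise let $\alpha$ and $\beta$ be the first and last masses. We have $\lambda^2(1-\beta)=1-\alpha$ and $\vartheta=\lambda(1-\beta)$, so
$$\vartheta^2=(1-\alpha)(1-\beta).$$
The largest mass is $\alpha$ or $\beta$, and it is at least $2^{-H(\mu)}$. Hence $\vartheta^2\le1-2^{-H(\mu)}$.

*A formula for the entropy.* Put
$$G(x)=-\frac{x\ln x}{1-x}-\ln(1-x),\qquad g(x)=G'(x)=\frac{\ln(1/x)}{(1-x)^2}.$$
Conditioning $\mu$ to avoid its first point, or to avoid its last point, gives two translates of one distribution. Let $H'$ be its entropy. The chain rule gives
$$\frac{H(\mu)\ln2}{1-\alpha}=G(\alpha)+H'\ln2,\qquad \frac{H(\mu)\ln2}{1-\beta}=G(\beta)+H'\ln2 .$$
Subtracting shows that $H(\mu)\ln2/\vartheta^2$ equals the mean $\bar g$ of $g$ between $\alpha$ and $\beta$. If $\alpha=\beta$, then $\mu$ is uniform, and the identity holds with $\bar g=g(1/m)$. Since $g(1/4)=\frac{32}{9}\ln2$, it remains to prove $\bar g\ge g(1/4)$.

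*Bounding the mean.* For $0<u<1$ we have $g(1-u)=\sum_{j\ge1}u^{j-2}/j$. Every term is convex, and the terms $j=1$ and $j=6$ give $g''(1-u)\ge2u^{-3}+2u^2\ge4$. With $\sigma=(\alpha+\beta)/2$ and $w=|\alpha-\beta|/2$, it follows that
$$\bar g\ge g(\sigma)+\tfrac23w^2 .$$

Suppose that $m\le3$. Then $\sigma\ge1/3$, because the middle mass, if present, is $\sqrt{\alpha\beta}\le\sigma$. We have $g(1/3)=\frac94\ln3>2.47>g(1/4)$. Convexity now gives $g(\sigma)\ge g(1/3)>g(1/4)$.

Suppose that $m\ge4$. The two masses next to the ends have product $\alpha\beta=\sigma^2-w^2$. Hence $2\sigma+2\sqrt{\sigma^2-w^2}\le1$, which gives $\sigma-\frac14\le w^2$. Moreover,
$$g'(1/4)=\tfrac{128}{27}\ln4-\tfrac{64}{9}=-0.539\ldots\in(-\tfrac23,0).$$
By convexity, $g(\sigma)\ge g(1/4)+g'(1/4)(\sigma-\frac14)\ge g(1/4)-\frac23w^2$. So $\bar g\ge g(1/4)$ in this case too. ∎

We next pass to two sets in many dimensions. The two sets may have different coordinate distributions, but the resulting errors telescope.

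**Lemma 4.3.** *Let $X,Y\subset\mathbb Z^R$ be finite and nonempty, and let $\mathbf e_1,\dots,\mathbf e_R$ be the unit vectors. Put $\ell=\log\min\{|X|,|Y|\}$. Then*
$$\Big(\sum_{i=1}^R\theta_{X,Y}(\mathbf e_i)^2\Big)^{1/2}\le\sqrt{Rf(\ell/R)}+2\sqrt2\le\sqrt{\tfrac9{32}\ell}+2\sqrt2 .$$

*Proof.* Replacing $(X,Y)$ by $(-Y,-X)$ preserves the overlaps, so assume $|Y|\le|X|$. For $u\in\mathbb Z^i$, let $x_u$ and $y_u$ be the fractions of $X$ and $Y$ whose first $i$ coordinates equal $u$. Put $b_i=\sum_{u\in\mathbb Z^i}\sqrt{x_uy_u}$. Then $b_0=1$ and $0\le b_i\le1$.

Fix $i$, and let $u$ range over the points of $\mathbb Z^{i-1}$ with $x_uy_u>0$. Let $\mu^u$ and $\nu^u$ be the distributions of coordinate $i$ in $Y$ and in $X$, given the prefix $u$. Put $\lambda_u=\sqrt{y_u|Y|/(x_u|X|)}$. Adding $\mathbf e_i$ keeps the prefix and raises coordinate $i$ by one, so
$$\theta_{X,Y}(\mathbf e_i)\le\sum_u\sqrt{x_uy_u}\sum_j\min\{\lambda_u\mu^u_j,\ \nu^u_{j+1}/\lambda_u\}.$$

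For $z\ge0$, the function $t\mapsto\min\{z,t\}^2$ is $2z$-Lipschitz on $t\ge0$. Replacing $\nu^u_{j+1}$ by $\mu^u_{j+1}$ therefore changes the $j$-th minimum by at most
$$2\sqrt{\mu^u_j}\,\Big|\sqrt{\nu^u_{j+1}}-\sqrt{\mu^u_{j+1}}\Big|.$$
Put $\Delta_u=\|\sqrt{\mu^u}-\sqrt{\nu^u}\|_2$. By Lemma 4.2 and Cauchy–Schwarz, the sum over $j$ is at most $\sqrt{f(H(\mu^u))}+2\Delta_u$.

Let $H_i$ be the entropy of coordinate $i$ of a uniform point of $Y$, given the earlier coordinates. Cauchy–Schwarz and Jensen's inequality give
$$\sum_u\sqrt{x_u}\sqrt{y_uf(H(\mu^u))}\le\sqrt{f(H_i)} .$$
Expanding $\Delta_u^2$ gives $\sum_u\sqrt{x_uy_u}\,\Delta_u^2=2(b_{i-1}-b_i)$. Applying Cauchy–Schwarz once more, we obtain
$$\theta_{X,Y}(\mathbf e_i)\le\sqrt{f(H_i)}+2\sqrt{2(b_{i-1}-b_i)} .$$

Now take Euclidean norms over $i$. The second terms have norm at most $2\sqrt2$. Since $\sum_iH_i=\ell$ and $f$ is concave, the first terms have norm at most $\sqrt{Rf(\ell/R)}$. ∎

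The constant $9/32$ is sharp, as $X=Y=[4]^R$ shows when $R\to\infty$. For large sets we will instead use a standard edge count.

**Lemma 4.4.** *A finite nonempty set $Z\subset\mathbb Z^R$ contains at most $\frac12|Z|\log|Z|$ pairs $\{z,z+\mathbf e_i\}$, counted over all $i$.*

*Proof.* A line in direction $i$ that contains $m$ points of $Z$ contains at most $m-1\le\frac m2\log m$ such pairs. Let $z$ be uniform in $Z$. Direction $i$ then contributes at most
$$\tfrac12|Z|\,H(z_i\mid z_j,\ j\ne i)\le\tfrac12|Z|\,H(z_i\mid z_j,\ j<i).$$
Summing over $i$ proves the claim. ∎

**Lemma 4.5.** *Let $A$ be generic, and put $M_0=\sqrt s\,\log(3s)$. Then*
$$\Phi\le s^{3/2}\Big(\sqrt{R\,f\big(\tfrac{\log M_0}{R}\big)}+6\Big).$$

*Proof.* Let $V$ have footprint at most $3s$, and fix a channel pair. Form the bipartite graph on disjoint copies of $Y_k$ and $X_c$ that joins $y$ to $y+a$ for $a\in A$. It has at most $3s\le4S$ vertices.

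Give each step from $y$ to $y+a$ the value $\mathbf e_a\in\mathbb Z^A$, and give the reverse step the value $-\mathbf e_a$. The total around a simple cycle is zero, since otherwise it would be a relation of length at most $4S$. Each component therefore has a labeling by $\mathbb Z^A$ whose differences along edges are these values.

The labeling is injective on each component. Indeed, the difference of two labels determines both whether the vertices lie on the same side and the difference of their pixels. After translating the components apart, we obtain disjoint copies of $X_c$ and $Y_k$ in $\mathbb Z^A$. Their overlap at $\mathbf e_a$ is at least $\theta_{X_c,Y_k}(a)$.

For pairs with $\min\{|X_c|,|Y_k|\}\le M_0$, apply Lemma 4.3 and (3). These pairs contribute at most $s^{3/2}\big(\sqrt{Rf((\log M_0)/R)}+2\sqrt2\big)$ to (2).

By Lemma 4.4, each remaining pair contributes at most $\frac12(|X_c|+|Y_k|)\log(3s)$. At most $\sum_c|X_c|/M_0$ input channels and $\sum_k|Y_k|/M_0$ output channels occur in such pairs. Their total contribution is therefore at most
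$$\frac{\log(3s)}{M_0}\sum_c|X_c|\sum_k|Y_k|\le\frac94s^{3/2}.$$
Finally, $2\sqrt2+\frac94<6$. ∎

**Theorem 4.6.** *For every generic shape and every layer size,*
$$Q\ge\frac{2N}{\sqrt S\,\big(\frac38\sqrt{\log S}+O(1)\big)}-2S .$$
*If also $R\ge\delta\log S$ for a fixed $\delta>0$, then*
$$q(A,S)\ge\frac{2-o(1)}{\sqrt{(1-2^{-1/\delta})RS}} .$$

*Proof.* Combine Lemmas 4.1 and 4.5, noting that $\log M_0=\frac12\log S+O(\log\log S)$. The first claim uses $f(t)\le9t/32$. The second uses $f(t)\le1-2^{-t}$ and $(\log M_0)/R\le1/\delta$. ∎

### 4.3 I/O Lower Bounds for Pruned Kernels

A pruned kernel may have many short relations, so the labeling above is not available. We instead approximate the sets of popular overlaps by members of a small collection. This step follows the Fourier sampling argument of Alon and Pham [17, Section 2].

**Lemma 4.7.** *Let $A\subseteq[r]^2$ be $p$-pruned, with $r\ge2$. Let $\gamma\ge2$ and $\Lambda=1+\log r/\sqrt{\log\gamma}$. With probability at least $1-1/r$, all finite nonempty $X,Y\subset\mathbb Z^2$ and all $T\subseteq A$ satisfy*
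$$\sum_{a\in T}\theta_{X,Y}(a)=O\Big(\gamma p\sqrt{|X||Y|}+\Lambda\sqrt{|T|}\Big),$$
*with an absolute implied constant.*

*Proof.* Write $\theta=\theta_{X,Y}$. Its Fourier transform on $[0,1]^2$ is $\widehat{1_X}\,\overline{\widehat{1_Y}}/\sqrt{|X||Y|}$, which has $L^1$ norm at most 1 by Cauchy–Schwarz and Parseval. Hence
$$\theta(a)=\mathbb E\cos2\pi(\xi\cdot a+\varphi)$$
for some random $(\xi,\varphi)\in[0,1]^3$. Any missing probability mass is placed at $(0,0,\frac14)$.

Let $\eta$ range over the numbers $1,\frac12,\frac14,\dots$ that are at least $1/r$. Put $m=\lceil128\eta^{-2}\ln(4r^2)\rceil$. By Hoeffding's inequality and a union bound, some average of $m$ such cosines is within $\eta/8$ of $\theta$ throughout $[r]^2$. Round its $3m$ parameters to multiples of $1/(200r^2)$. This adds an error of at most $2\pi(2r+1)/(200r^2)\le\eta/8$.

Let $Z$ be the set on which the rounded average is at least $3\eta/4$. Within $[r]^2$ we have
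$$\{\theta\ge\eta\}\subseteq Z\subseteq\{\theta\ge\eta/2\}.$$
As $X$ and $Y$ vary, at most $2^{c_0\eta^{-2}\log^2r}$ sets $Z$ arise, where $c_0$ is an absolute constant.

For a fixed $Z$, put $t=e\gamma p|Z|+(c_0+2)\eta^{-2}\Lambda^2$. Chernoff's bound gives
$$\Pr\big[|A\cap Z|\ge t\big]\le(ep|Z|/t)^t\le\gamma^{-t}\le2^{-(c_0+2)\eta^{-2}\log^2r}.$$
A union bound over $Z$ gives failure probability at most $r^{-2}$ for each $\eta$. There are at most $r$ values of $\eta$.

Assume that no failure occurs. Since $\theta(a)\le2/r+\sum_{\eta\le\theta(a)}2\eta$, we obtain
$$\sum_{a\in T}\theta(a)\le\frac{2|T|}{r}+2e\gamma p\sum_\eta\eta\,\big|\{\theta\ge\eta/2\}\big|+2\sum_\eta\min\Big\{\eta|T|,\frac{(c_0+2)\Lambda^2}{\eta}\Big\}.$$
The first term is at most $2\sqrt{|T|}$. The sum in the second term is at most $4\sum_{a\in\mathbb Z^2}\theta(a)=4\sqrt{|X||Y|}$. The last sum splits into two geometric series, each of size $O(\Lambda\sqrt{|T|})$. ∎

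**Theorem 4.8.** *In the setting of Lemma 4.7, with probability at least $1-1/r$, every layer size satisfies*
$$Q\ge\Omega\Big(\frac{N}{\gamma pS+\Lambda\sqrt S}\Big)-2S .$$

*Proof.* Lemma 4.7, (2) and (3) give $\Phi=O(\gamma pS^2+\Lambda S^{3/2})$. Apply Lemma 4.1. ∎

## 5 Near I/O-Optimal Strategy

### 5.1 Methodology

Like the dataflows of [1, 4], ours reserves most of the fast memory for partial sums. It differs in which pixels are processed together.

A *link* is a pair $(y,a)\in P\times A$, with output pixel $y$ and input pixel $y+a$. It represents $C_{in}C_{out}$ products. A *tile* is a nonempty set of links. A *family* with tap set $B$ is a collection of disjoint tiles that use only taps in $B$.

For a family, let $n_{in}$ and $n_{out}$ be the numbers of input and output pixels, summed over its tiles. Guided by (3), we define its *cost* as
$$\sqrt{|B|\,n_{in}\,n_{out}} .$$
Put $M=\sqrt S/\log S$. The family is *admissible* if $|B|\le\log S$ and each tile has at most $M$ output pixels.

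A *tiling* of a set of links partitions it among $O(\log n)$ admissible families, where the implied constant may depend on $A$ and $S$. Its cost is the sum of their costs. We take $n$ large enough that enlarged domains such as $P+B$ have at most $(1+1/S)n^2$ pixels.

**Lemma 5.1.** *If $P\times A$ has a tiling of cost at most $\kappa n^2R$ for all large $n$, then $q(A,S)\le(2+o(1))\,\kappa/\sqrt S$.*

*Proof.* Consider one family, and put $d=|B|$. Each input or output pixel of a tile lies in between 1 and $d$ of its links. Hence $1/d\le n_{in}/n_{out}\le d$. Set
$$z=\Big\lfloor\sqrt{\frac{S\,n_{in}}{d\,n_{out}}}\Big\rfloor,\qquad u=\Big\lfloor\frac{S-dz-3}{z}\Big\rfloor .$$
Then $\sqrt S/\log S-1\le z\le\sqrt S$. It follows that $u=(1-o(1))S/z$ and $M=o(u)$.

Pack the tiles greedily into bundles of at most $u$ output pixels, counted with multiplicity. This gives at most $n_{out}/(u-M)+1$ bundles. For each bundle and each block of $z$ output channels, proceed as follows.

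1. Load the existing partial sums, of which there are at most $uz$.
2. For each input channel, load the $dz$ weights. Then load the input pixels of each tile one at a time, adding each product to its partial sum.
3. Store the partial sums.

This uses at most $uz+dz+3\le S$ red pebbles. The number of transfers for the family is at most
$$\Big\lceil\frac{C_{out}}z\Big\rceil\Big[C_{in}\Big(n_{in}+dz\Big(\frac{n_{out}}{u-M}+1\Big)\Big)+2n_{out}\Big].$$
After division by $C_{in}C_{out}$, its main terms are
$$\frac{n_{in}}z+\frac{d\,n_{out}}{u-M}=(2+o(1))\sqrt{\frac{d\,n_{in}n_{out}}S}.$$
The other terms, summed over the $O(\log n)$ families and divided by $n^2R$, vanish in the limit defining $q$. ∎

The choice of $z$ balances input loads against weight loads. When $B=A$ and $n_{in}=n_{out}$, it reads $u\approx Rz$, which is the optimality condition of [1].

### 5.2 Dataflow Design for Arbitrary Kernels

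Write $jB$ for the $j$-fold sumset of $B$, with $0B=\{0\}$. Put
$$d_0=\lfloor\tfrac12\log M\rfloor=(\tfrac14-o(1))\log S .$$

**Lemma 5.2.** *Let $U\subseteq P$ and $1\le|B|=d\le d_0$. Then $U\times B$ has a tiling of cost at most $4.5\,n\sqrt{d|U|}$.*

*Proof.* We have $|dB|\le\binom{2d-1}{d}\le4^d\le M$. Hence some $F=jB$ with $0\le j<d$ satisfies $|F+B|\le4|F|$ and $|F|\le M$.

Repeatedly choose a translate of $F$ containing the most remaining pixels of $U$. Form a tile from these pixels and all taps in $B$, and delete the pixels. Each pixel lies in exactly $|F|$ of the translates $F+t$ with $t\in P-F$. Every step therefore deletes at least a fraction $|F|/|P-F|$ of what remains.

Group consecutive runs of $\lceil2|P-F|/|F|\rceil$ tiles into families. The family numbered $i=0,1,\dots$ satisfies
$$n_{out}\le e^{-2i}|U|,\qquad n_{in}\le8|P-F|+4|F|\le8.05\,n^2 .$$
There are $O(\log n)$ families, and their total cost is at most
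$$\frac{\sqrt{8.05}}{1-1/e}\,n\sqrt{d|U|}\le4.5\,n\sqrt{d|U|}. \qquad∎$$

Any $B\subseteq A$ splits into groups of $d_0$ taps and at most one smaller group. Consequently, $U\times B$ has a tiling of cost at most
$$4.5\,n\sqrt{|U|}\,\Big(\frac{|B|}{\sqrt{d_0}}+\sqrt{\min\{|B|,d_0\}}\Big). \tag{5}$$

**Theorem 5.3.** *Every shape satisfies $q(A,S)=O\big(1/\sqrt{S\min\{R,\log S\}}\big)$. If $R/\log S\to\infty$, then $q(A,S)\le(18+o(1))/\sqrt{S\log S}$.*

*Proof.* Take $U=P$ and $B=A$ in (5), and apply Lemma 5.1. ∎

To obtain exact constants, we use (5) only on a small exceptional set of pixels. The other pixels are clustered by ball growing [18].

**Lemma 5.4.** *For every $\varepsilon\in(0,1)$ there is an integer $L$ with the following property. For any set $B$ of $d\ge1$ taps, $P$ can be partitioned into a set $U$ and clusters such that:*

1. *$|U|\le\varepsilon n^2$.*
2. *The sets $D+B$, over the clusters $D$, are pairwise disjoint.*
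3. *Each cluster lies in a translate of $(Ld)B-(Ld)B$ and has at most $2^{Ld}$ pixels.*

*Proof.* Choose $L$ with $(e(L+1))^2<(1+\varepsilon)^L$. Join two pixels if their difference lies in $B-B$. A ball of radius $Ld$ lies in a translate of $(Ld)B-(Ld)B$, so its size is at most
$$\binom{Ld+d}{d}^2\le(e(L+1))^{2d}<(1+\varepsilon)^{Ld}.$$
Grow a ball in the graph induced on the remaining pixels. At some radius below $Ld$, the next sphere has at most $\varepsilon$ times as many pixels as the ball. Make the ball a cluster, move the sphere to $U$, and repeat. No edge joins two clusters, which gives property 2. ∎

**Theorem 5.5.** *If $R=o(\log S)$, then every shape satisfies $q(A,S)\le(2+o(1))/\sqrt{RS}$.*

*Proof.* Fix $\varepsilon$ and apply Lemma 5.4 with $B=A$. For large $S$ we have $2^{LR}\le M$. The tiles $D\times A$ then form one admissible family, of cost at most $(1+o(1))\sqrt R\,n^2$. By Lemma 5.2, $U\times A$ costs at most $4.5\sqrt{\varepsilon R}\,n^2$. Apply Lemma 5.1 and let $\varepsilon\to0$. ∎

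### 5.3 Dataflow Design for Generic Kernels

Lemma 4.3 points to cubes of side 4 as the right tiles. A partition of the vertices of $\mathbb Z^d$ into such cubes would miss a quarter of the edges. We therefore use a two-coloring that partitions the edges themselves into cubes.

**Lemma 5.6.** *Fix $\varepsilon$ and $L$ as in Lemma 5.4. Let $d=(\frac38-o(1))\log S$ be the largest integer with $\frac23d+d^{2/3}\le\frac12\log M$. If $B$ has $d$ taps and is $(4Ld+2)$-independent, then $P\times B$ has a tiling of cost at most*
$$\Big(\sqrt{8/3}+O(\sqrt\varepsilon)+o(1)\Big)\sqrt d\;n^2 .$$

*Proof.* Apply Lemma 5.4. By (5), $U\times B$ costs $O(\sqrt{\varepsilon d}\,n^2)$. It remains to tile the clusters.

*Labels.* Each cluster has a base point $y_0$ such that every pixel $y$ in it can be written as $y_0+\sum_av_a(y)\,a$. Here $v(y)\in\mathbb Z^B$ has coordinate sum zero and $\|v(y)\|_1\le2Ld$. Label the output pixel $y$ by $v(y)$ and the input pixel $y+a$ by $v(y)+\mathbf e_a$.

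Input labels are well defined, since two different labels of one input pixel would differ by a relation of length at most $4Ld+2$. Distinct output pixels of a cluster have distinct labels. Every link now corresponds to an edge of $\mathbb Z^B$. Add one uniformly random vector from $\{0,\dots,5\}^B$ to all labels.

*Cubes.* Give the edge $\{v,v+\mathbf e_a\}$ the color $\lfloor v_a/3\rfloor\bmod2$. In one dimension, the components of either color are four-point paths and isolated points, and four of the six residues lie on paths. A component of one color in $\mathbb Z^B$ is a product of these, so it is a cube of side 4 in some set $B'\subseteq B$ of directions.

For a given labeled pixel and a given color, $|B'|$ is binomial with parameters $d$ and $2/3$. Call a cube *small* if $|B'|\le\frac12\log M$, so that it has at most $M$ points.

*Cost.* Let the links of one cluster in one small cube form a tile, and let the tiles with the same $B'$ form a family. These families are admissible. Each has cost at most $\frac12\sqrt{|B'|}\,(n_{in}+n_{out})$, so we may charge $\frac12\sqrt{|B'|}$ to each input and output pixel of each tile.

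By property 2 of Lemma 5.4, there are at most $(2+o(1))n^2$ labeled input and output pixels. Each lies in at most one tile of each color, so its expected charge is at most $\sqrt{2d/3}$. The expected total is at most $(\sqrt{8/3}+o(1))\sqrt d\,n^2$.

By Hoeffding's inequality, a link lies in a cube that is not small with probability at most $2\exp(-2d^{1/3})$. Make each such link its own tile, with one family per tap. This costs 1 per link, and hence $o(n^2)$ in expectation. Some shift has total cost no larger than the expectation. ∎

**Theorem 5.7.** *Suppose that $A$ is generic and $R/\log S\to\infty$, or that $A$ is arbitrary and $\log R/\log S\to\infty$. Then*
$$q(A,S)\le\frac{16/3+o(1)}{\sqrt{S\log S}} .$$

*Proof.* Fix $\varepsilon$, take $L$ and $d$ from Lemma 5.6, and put $h=4Ld+2$. Remove $h$-independent groups of $d$ taps from $A$ for as long as possible. If $A$ is generic, then $h\le4S$ for large $S$, and fewer than $d$ taps remain.

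For arbitrary $A$, let $B'$ be a maximal $h$-independent subset of the remaining taps. Then $|B'|<d$. Every other remaining tap has a nonzero coefficient in a relation of length at most $h$ with $B'$. That tap is determined by the coefficients on $B'$. The number of remaining taps is therefore at most
$$d+2^d\binom{h+d}{d}=S^{O(L)} .$$

In both cases $o(R)$ taps remain, and by (5) they cost $o(n^2R/\sqrt{\log S})$. Tile each removed group by Lemma 5.6. Lemma 5.1 then applies with
$$\kappa=\frac{\sqrt{8/3}+O(\sqrt\varepsilon)+o(1)}{\sqrt d}=\frac{8/3+O(\sqrt\varepsilon)+o(1)}{\sqrt{\log S}} .$$
Let $\varepsilon\to0$. ∎

### 5.4 Dataflow Design for Pruned Kernels

At high densities the rectangular dataflow of [1, 4] suffices. We record its cost, including the inputs around the border of each block.

**Lemma 5.8.** *If $A\subseteq[r]^2$, then $q(A,S)=O\big(r^2/(RS)+1/\sqrt{RS}\big)$.*

*Proof.* Put $b=\min\{r,\lfloor\sqrt S/4\rfloor\}$, and cover $[r]^2$ by $O(r^2/b^2)$ disjoint squares of side $b$. Treat the $R_j\ge1$ taps in each occupied square separately.

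Use $t\times t$ output blocks in $z$ channels, where
$$t=\max\{b,\lfloor(R_jS)^{1/4}\rfloor\},\qquad z=\lfloor S/(3t^2)\rfloor .$$
Since $R_j\le t^2\le S/4$, we have $z\ge1$, and the three steps in the proof of Lemma 5.1 fit in memory. Each input channel needs at most $4t^2+R_jz$ loads for $t^2z$ outputs. This is $O(b^2/S+\sqrt{R_j/S})$ loads per output.

If $b=r$, there is one square. Otherwise there are $O(r^2/S)$ squares, each costing $O(1)$. Sum over the squares and divide by $R$. ∎

## 6 Evaluation

Our evaluation is analytic: we compare the dataflows with the lower bounds. Let $q^*(R,S)$ be the supremum of $q(A,S)$ over all shapes with $R$ taps.

**Theorem 6.1.**

1. *$q^*(R,S)=\Theta\big(1/\sqrt{S\min\{R,\log S\}}\big)$, and every generic shape attains this order.*
2. *$q^*(R,S)=(2+o(1))/\sqrt{RS}$ if and only if $R=o(\log S)$.*
3. *If $R/\log S\to\infty$, every generic shape has $q(A,S)=(\frac{16}3+o(1))/\sqrt{S\log S}$.*
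4. *If $\log R/\log S\to\infty$, then $q^*(R,S)=(\frac{16}3+o(1))/\sqrt{S\log S}$.*

*Proof.* Part 1 follows from (4) and Theorems 4.6 and 5.3. Sufficiency in part 2 follows from (4) and Theorem 5.5. For necessity, pass to a subsequence with $R\ge\delta\log S$ and use the second claim of Theorem 4.6. Parts 3 and 4 follow from Theorems 4.6 and 5.7. ∎

**Theorem 6.2.** *Fix $c,\varepsilon>0$. Let $A\subseteq[r]^2$ be $p$-pruned, where $r\le S^c$ and $pr^2\to\infty$. If $p\ge(\log S)/\sqrt S$ or $p\le S^{-1/2-\varepsilon}$, then with probability tending to 1,*
$$q(A,S)=\Theta\Big(\frac1{\min\{\sqrt{RS},\ pS+\sqrt{S\log S}\}}\Big).$$
*The constants depend only on $c$ and $\varepsilon$. For other $p$, the upper bound still holds, and the lower bound holds up to a factor $O(\sqrt{\log S})$.*

*Proof.* With probability tending to 1, we have $R=\Theta(pr^2)$. For the upper bound, take the better of Theorem 5.3 and Lemma 5.8.

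For the lower bound, combine (4) with Theorem 4.8. If $p\le S^{-1/2-\varepsilon}$, take $\gamma=S^\varepsilon$, so that $\gamma pS+\Lambda\sqrt S=O(\sqrt{S\log S})$. Otherwise take $\gamma=2$, so that this quantity is $O(pS+\sqrt S\log S)$. ∎

The earlier arguments [1, 3, 4, 5] give $q=\Omega(1/\min\{\sqrt{RS},S\})$. The table compares this with the true value, omitting constants except for $16/3$.

| Kernel | Earlier lower bound on $q$ | Value of $q$ |
|---|---|---|
| Generic, $R=S$ | $S^{-1}$ | $(\frac{16}3+o(1))(S\log S)^{-1/2}$ |
| Pruned, $r=\sqrt S$, $p=S^{-1/4}$ | $S^{-7/8}$ | $S^{-3/4}$ |
| Pruned, $r=S$, $p=S^{-1}$ | $S^{-1}$ | $(S\log S)^{-1/2}$ |

When $r^2\ge S$ and $p\ge(\log S)/\sqrt S$, Theorem 6.2 gives $Q=\Theta(n^2r^2C_{in}C_{out}/S)$ for large layers. This does not depend on $p$. Random pruning can thus cut the arithmetic by a factor $\sqrt S/\log S$ while saving only a constant factor in I/O.

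## 7 Related Work

Hong and Kung [2] introduced the red-blue pebble game. The tight constant for matrix multiplication was established in [6, 7], and Lemma 4.1 follows their approach. For convolution layers, Demmel and Dinh [3] determined the order of communication for rectangular kernels. Chen, Han and Wang [4] and Zhang, Xiao and Tan [1] expressed the bound through the reuse number $R$ and designed dataflows that keep partial sums on chip. Chen et al. [5] proved bounds with explicit constants. Inequality (4) restates this line of work for general shapes.

Communication lower bounds for sparse matrix products are studied in [10, 11], and sparse convolution is analyzed in [12]. Hupp and Jacob [13] use isoperimetry to obtain sharp I/O bounds for star stencils. We know of no earlier result that determines how the arrangement of the taps affects the I/O complexity of a convolution layer.

Several of our tools come from additive combinatorics. A logarithmic bound on overlaps along independent directions, with an unspecified constant, follows from the method of Chang's theorem [14]; see Shkredov and Yekhanin [15, Note 3.4]. Their Theorem 3.1 is an analogue of Lemma 4.4 for dissociated sets. Impagliazzo, Moore and Russell [16] gave an entropy proof of Chang's inequality. What Lemma 4.3 adds is the sharp constant $9/32$ for two arbitrary subsets of the integer lattice. The sampling step in Lemma 4.7 is Maurey's empirical method in the form used by Alon and Pham [17], and the ball growing in Lemma 5.4 goes back to Awerbuch [18].

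## 8 Conclusion

The reuse number $R$ determines the I/O complexity of direct convolution for all kernel shapes, up to constant factors, exactly when $R=O(\log S)$. Beyond that point, every shape still admits effective reuse of order $\log S$, and generic shapes admit no more. For them the leading constant is $16/3$ once $R/\log S\to\infty$. These results are asymptotic, and we make no claim about speedups at present memory sizes.

Some gaps remain. When $R/\log S\to\infty$ but $R$ is at most polynomial in $S$, we locate the worst-case constant only between $16/3$ and $18$. We have not determined the constant for $R=\Theta(\log S)$. For pruned kernels with $p=S^{-1/2+o(1)}$, our bounds differ by a factor of up to $O(\sqrt{\log S})$.
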